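\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\IS}{\mathrm{IS}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Critical Budget for the Worst-Case Relay Attack Problem on Congested Transmission Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the worst-case relay attack problem, an attacker disables at most $U$ relays in order to maximize the load shed by a defender who redispatches with DC optimal power flow.
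Johnson and Dey observed that replacing the defender's problem by network flow gives an excellent lower bound even on congested networks. Their guarantee covers only uncongested networks, and they asked for upper bounds.
We prove that on every network the same network flow model gives an upper bound once the budget is increased by an explicit \emph{critical budget} $U_0$, and that the constant in the underlying inequality is optimal.
For $m$ lines of equal susceptance, total load $D$, and smallest thermal limit $\overline F_{\min}$, the critical budget is $\sqrt{mD/\overline F_{\min}}$, unless the phase angle bounds are the tighter restriction.
We then show that $U_0$ is a threshold for tractability.
On grids with $n$ buses, one relay per bus, and at most $n$ line crossings, the network flow bound is asymptotically exact, and an asymptotically optimal attack can be found in polynomial time, once $U$ is large compared with $U_0+\sqrt n$.
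When $U$ is a small constant multiple of this quantity, it is NP-hard to decide whether the attacker can shed nearly all of the load or nearly none.
Last, we extend the upper bound and the algorithm, with an additive error, to the nonconvex AC defender problem with voltage and reactive power limits, for series lines with a common resistance-to-reactance ratio.
\end{abstract}

\section{Introduction}\label{sec:intro}

A cyber attack on a transmission grid can disable hundreds of components at once.
A planner who studies such attacks needs two kinds of information. A damaging attack shows where the grid is weak, and an upper bound on the damage shows that no much worse attack has been missed.
The standard model is the bilevel program of \citet{SWB04}, in which an attacker removes components and a defender minimizes load shed by solving a DC optimal power flow (DCOPF) problem.
We study the version in which the attacker targets relays, as formulated in \citet{JD21}. It contains the usual $N-k$ problem as the case of one relay per component.

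Exact methods for this problem typically depend on bounds for the defender's dual variables.
\citet{MAG05} use such bounds to obtain a mixed integer linear program (MILP), and \citet{KLPS20} show that validating them is hard for general bilevel programs.
The decomposition of \citet{SWB09} scales to large networks, but its cuts need not be valid under congestion.
\citet{SMBP21} obtain valid cuts by bounding the duals by the total load, at the price of slower convergence, and the heuristic version of their method remains in use \citep{CSBV26}.

A second line of work simplifies the physics.
\citet{PMDL10} approximate a nonlinear vulnerability model by network inhibition, and \citet{SCNB18} use a network flow defender.
Network flow is a relaxation of power flow \citep[see][for the AC case]{CHV16}, so it underestimates the worst-case load shed, and \citet{HCB10} give evidence that purely topological models can mislead.
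\citet{JD21} found that the network flow lower bound nevertheless matched the best known attack in 113 of 120 instances, many of them congested. All seven exceptions had budgets of at most 5\% of the relays.
They prove that the bound is exact, ignoring phase angle bounds, if the thermal limits are at least $\sqrt{(B_{\max}/B_{\min})(r-1)}$ times the total load. Here $B_{\max}/B_{\min}$ is the ratio of the extreme susceptances and $r$ is the number of buses in the largest bridgeless component.
They list upper bounds and nonlinear AC defenders as problems for future work.

In this work, we show that the quality of the network flow bound on a congested network is controlled by the size of the budget.
The main step is to measure the effect of Ohm's law in relays.
For a given attack, Ohm's law can be responsible for almost all of the load shed. However, a bounded number of further relays always suffices to cause the same load shed by splitting the grid into islands.
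Our contributions are:
\begin{enumerate}
\item An upper bound on the worst-case attack, valid on every network and computed from the network flow MILP without any DCOPF dual bounds (Theorem~\ref{thm:main}). Its constant is optimal (Proposition~\ref{prop:tight}).
\item A polynomial-time algorithm for planar and nearly planar grids whose approximation ratio tends to 1 above the critical budget. The network flow lower bound has the same guarantee (Theorem~\ref{thm:planar}).
\item A matching hardness result, which shows that this threshold is correct up to a constant factor (Theorem~\ref{thm:hard}).
\item An extension of the first two results to an AC defender (Theorem~\ref{thm:ac} and Corollary~\ref{cor:ac}).
\end{enumerate}
To our knowledge, no earlier polynomial-time method is guaranteed to be near-optimal for DC or AC interdiction with large budgets on congested meshed grids.

Several ingredients are classical.
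Lemma~\ref{lem:window} is a discrete form of the obstacle problem inequality of \citet{LS70}.
Lemma~\ref{lem:level} is a length--area argument in the style of \citet{Duffin62}; \citet{CKMST11} also cut along level sets of electrical potentials.
Linear programming relaxations of flow interdiction are rounded in \citet{Burch03}. For its complexity on planar and general graphs, see \citet{Phillips93}, \citet{Zenklusen10}, and \citet{CZ17}.
Brouwer's theorem has been used to certify AC feasibility by \citet{NDT19}, among others.

Section~\ref{sec:formulation} gives the model and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:quality} analyzes the two sides of the threshold, Section~\ref{sec:ac} treats the AC defender, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Nomenclature}

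\subsubsection*{Sets}
\begin{description}
\item[$\cB,\ \cK$] The $n$ buses and $m\ge1$ lines of the network $G$
\item[$\mathcal R$] The relays; an \emph{attack} is a set $A\subseteq\mathcal R$
\item[$\cK^A$] The lines that survive $A$
\item[$\cK^A(S)$] The lines of $\cK^A$ with exactly one end in $S\subseteq\cB$
\end{description}

\subsubsection*{Parameters}
\begin{description}
\item[$o(k),\ d(k)$] The two ends of line $k$
\item[$B_k,\ \overline F_k$] The susceptance and thermal limit of line $k$, both positive
\item[$D_b,\ P_b$] The demand and total generating capacity at bus $b$, both nonnegative
\item[$D_b^A,\ P_b^A$] The demand and generating capacity at $b$ that survive $A$
\item[$D$] The total load $\sum_b D_b$, assumed positive
\item[$U$] The attacker's budget, a nonnegative integer
\end{description}

\subsubsection*{Variables}
\begin{description}
\item[$p_b,\ s_b,\ \theta_b$] The generation, served load, and phase angle at bus $b$
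\item[$f_k$] The flow on line $k$
\end{description}
For a vector $v$ indexed by buses, we write $v(S)=\sum_{b\in S}v_b$ and $\nabla_k v=v_{o(k)}-v_{d(k)}$.

\subsection{Worst-Case Relay Attack Formulation}

Each relay controls a set of lines, generators, and loads, all of which are lost if it is attacked.
We assume throughout that every line is controlled by at least one relay.
We say that the network has \emph{bus relays} if there is one relay per bus, controlling the load, generators, and lines at that bus. This is the setting of the experiments in \citet{JD21}. In that case we identify relays with buses.

The load shed caused by an attack $A$ is
\begin{subequations}\label{eq:dc}
\begin{align}
\ell_\DC(A)=\min\quad & D-s(\cB)\\
\text{s.t.}\quad & \sum_{k\in\cK^A:\,o(k)=b}f_k-\sum_{k\in\cK^A:\,d(k)=b}f_k=p_b-s_b && \forall b\in\cB \label{eq:balance}\\
& 0\le p_b\le P_b^A,\quad 0\le s_b\le D_b^A && \forall b\in\cB \label{eq:box}\\
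& |f_k|\le\overline F_k && \forall k\in\cK^A \label{eq:thermal}\\
& f_k=B_k\nabla_k\theta && \forall k\in\cK^A \label{eq:ohm}\\
& |\theta_b|\le\pi && \forall b\in\cB. \label{eq:angle}
\end{align}
\end{subequations}
Dropping (\ref{eq:ohm}) and (\ref{eq:angle}) gives the \emph{network flow} load shed $\ell_\NF(A)$.
Dropping (\ref{eq:thermal}) as well gives the \emph{islanding} load shed $\ell_\IS(A)$, in which each connected component serves the smaller of its demand and its capacity.
For each model $\ast$, let
\[
z_\ast(U)=\max_{|A|\le U}\ell_\ast(A).
\]
The worst-case relay attack problem is to compute $z_\DC(U)$, and $z_\IS(U)\le z_\NF(U)\le z_\DC(U)$.

\citet{JD21} compute $z_\NF(U)$ with a MILP whose big-M values all equal 1.
Their network flow lower bound (NFLB) is $\ell_\DC(A)$ for the resulting attack $A$.
It lies between $z_\NF(U)$ and $z_\DC(U)$, so it approximates $z_\DC(U)$ at least as well as $z_\NF(U)$ does.

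\section{Network Flow Upper Bound}\label{sec:upper}

\begin{definition}\label{def:critical}
Let
\[
\Delta=\min\Big\{2\pi,\ \min_{k\in\cK}\frac{\overline F_k}{B_k}\Big\},\qquad
X=\sum_{k\in\cK}\frac1{B_k},\qquad
\Gamma=\frac X\Delta .
\]
The \emph{critical budget} of the network is $U_0=\sqrt{\Gamma D}$.
\end{definition}

Thus $\Delta$ is the largest angle difference that every line tolerates, and $X$ is the total reactance.
Provided that $\overline F_k\le 2\pi B_k$ for some line,
\[
U_0\le\sqrt{\frac{B_{\max}}{B_{\min}}\cdot\frac{mD}{\overline F_{\min}}},
\]
with equality if all susceptances are equal.

\begin{theorem}\label{thm:main}
For every attack $A$ there is an attack $A'\supseteq A$ such that
\begin{equation}\label{eq:exchange}
\ell_\IS(A')\ \ge\ \ell_\DC(A)+\frac{|A'\setminus A|^2}{\Gamma}.
\end{equation}
Consequently, for every budget $U$,
\begin{equation}\label{eq:sandwich}
z_\NF(U)\ \le\ z_\DC(U)\ \le\ \max_{j=0,1,\dots,\lfloor U_0\rfloor}\Big\{z_\NF(U+j)-\frac{j^2}{\Gamma}\Big\}\ \le\ z_\NF(U+\lfloor U_0\rfloor).
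\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:proof-main}.
The defender keeps all phase angles in a window of width $\Delta$, which makes every thermal limit hold. This can be done so that load is shed only at the bottom of the window and generation is curtailed only at the top.
Every level set of the angles then separates all of the unserved load from all of the spare generation, and one of these level sets crosses few lines.

The maximum in (\ref{eq:sandwich}) can be computed with a single MILP. In the formulation of \citet{JD21}, we let the attacker buy $j$ extra relays at the convex price $j^2/\Gamma$, which is piecewise linear on the integers.
The big-M values remain equal to 1.
The theorem also limits how often the lower bound can fail.

\begin{corollary}\label{cor:most}
On every network and for every $\varepsilon>0$, at most $U_0/\varepsilon$ budgets $U$ satisfy $z_\DC(U)-z_\NF(U)>\varepsilon D$.
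\end{corollary}

For example, suppose that $m\le2n$, the susceptances are equal, $\Delta<2\pi$, and each line is rated for at least $K$ times the average bus load $D/n$. Then $U_0\le n\sqrt{2/K}$.
With bus relays, a large constant $K$ therefore makes network flow accurate for most budgets, however large the grid.
On a bridgeless grid, the exactness condition of \citet{JD21} requires $K$ of order $n^{3/2}$.

\subsection{Tightness of the Bound from Theorem~\ref{thm:main}}

\begin{proposition}\label{prop:tight}
The following hold for planar networks with bus relays and equal susceptances.
\begin{enumerate}
\item[(i)] For every $\lambda>1$, the second inequality in (\ref{eq:sandwich}) fails on some network if $j^2/\Gamma$ is replaced by $\lambda j^2/\Gamma$.
\item[(ii)] For all integers $4\le h\le M$, there is a network with $m=Mh+1$ and $D/\overline F_{\min}=8M/h$ on which $z_\NF(j)<z_\DC(0)$ for all $j<U_0/6$.
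\end{enumerate}
\end{proposition}

Part (ii) shows that an increase of order $U_0$ is needed over the whole range from constant $D/\overline F_{\min}$ to $D/\overline F_{\min}$ of order $m$. The proof is in Appendix~\ref{sec:proof-tight}.

\section{Theoretical Analysis of the Critical Budget}\label{sec:quality}

Theorem~\ref{thm:main} compares the two models at different budgets. We now compare them at the same budget. Throughout this section the network has bus relays.

\subsection{Budgets Above the Threshold}

Consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\hat z(U)=\max\quad & \sum_{b\in\cB}(D_by_b-P_bx_b)\\
\text{s.t.}\quad & \sum_{b\in\cB}(y_b-x_b)\le U\\
& x_{o(k)}\le y_{d(k)},\quad x_{d(k)}\le y_{o(k)} && \forall k\in\cK\\
& 0\le x_b\le y_b\le1 && \forall b\in\cB.
\end{aligned}
\end{equation}
In an integral solution, $y-x$ marks the attacked buses and $x$ marks a region that they cut off from the rest of the grid.

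We round this program using a drawing of $G$ in the plane, such as a map of the grid.
In a drawing, no line passes through a bus other than its ends, and each crossing involves two lines. Let $c$ be the number of crossings.
Algorithm~\ref{algo} repeatedly attacks a small separator, makes the solution integral on one side of it, and continues on the other side.

\begin{algorithm}[ht]
\SetAlgoNoLine
\DontPrintSemicolon
\KwIn{A network with bus relays, a drawing with $c$ crossings, and a budget $U$}
\KwOut{An attack $A$ with $|A|\le U$}
Set $H=G$, $A=\emptyset$, and $u=U-\lfloor31\sqrt{n+c}\rfloor$. If $u<0$, return $A$.\;
\While{$H$ is nonempty}{
Use Lemma~\ref{lem:sep} to find a set $Z$ of buses whose removal splits $H$ into $H_1$ and $H_2$.\;
Find an optimal extreme point $(x,y)$ of (\ref{eq:lp}) on $H-Z$ with budget $u$. By Lemma~\ref{lem:extreme}, we can label the parts so that it is integral on $H_1$.\;
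Let $Y=\{b\in H_1:y_b-x_b=1\}$. Add $Z\cup Y$ to $A$, decrease $u$ by $|Y|$, and set $H=H_2$.\;
}
Return $A$.\;
\caption{Islanding Attack}\label{algo}
\end{algorithm}

\begin{theorem}\label{thm:planar}
Suppose that the network has bus relays and $U\ge1$. Then
\begin{equation}\label{eq:lp-upper}
z_\DC(U)\le\Big(1+\frac{U_0^2}{4U^2}\Big)\hat z(U).
\end{equation}
Given a drawing with $c$ crossings, Algorithm~\ref{algo} runs in polynomial time and returns an attack $A$ with $|A|\le U$ and
\begin{equation}\label{eq:lp-lower}
\ell_\IS(A)\ge\Big(1-\frac{31\sqrt{n+c}}{U}\Big)\hat z(U).
\end{equation}
Hence both $\ell_\DC(A)$ and $z_\NF(U)$ are at least
\[
\Big(1-\frac{31\sqrt{n+c}}U-\frac{U_0^2}{4U^2}\Big)\,z_\DC(U).
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proof-planar}.
The algorithm never reads a susceptance or a thermal limit. Those data enter only through the certificate (\ref{eq:lp-upper}), where their effect decays quadratically in the budget.

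\subsection{Budgets Below the Threshold}

One might hope that a method which does use Ohm's law could handle much smaller budgets. The next theorem, proved in Appendix~\ref{sec:proof-hard}, shows that no polynomial-time method can do so in general unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon$ such that $1/\varepsilon$ is an integer greater than 2. It is NP-hard to distinguish instances with $z_\DC(U)\ge(1-\varepsilon)D$ from instances with $z_\DC(U)\le\varepsilon D$, even if all of the following hold:
\begin{enumerate}
\item[(i)] the network has bus relays, equal susceptances, and a given drawing with $c\le n$ crossings;
\item[(ii)] one line has thermal limit $\varepsilon D/20$ and all others have thermal limit $D$;
\item[(iii)] $\ell_\DC(\emptyset)=0$ and $z_\NF(U)\le\varepsilon D$;
\item[(iv)] $U_0\ge\sqrt{n+c}$ and $U\ge\varepsilon^2U_0/60$.
\end{enumerate}
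\end{theorem}

Together, Theorems~\ref{thm:planar} and~\ref{thm:hard} locate the threshold for grids with $U_0\ge\sqrt{n+c}$.
If $U\ge32U_0/\varepsilon$, then the problem can be approximated within $1-\varepsilon$ in polynomial time, and network flow achieves this ratio too.
If we only know that $U\ge\varepsilon^2U_0/60$, then network flow can miss an almost total blackout, and achieving any ratio better than $\varepsilon/(1-\varepsilon)$ is NP-hard.

\section{Extension to AC Power Flow}\label{sec:ac}

Fix constants $0<\eta<1$ and $0\le\kappa<\kappa'$.
In the AC model, line $k$ is a series impedance $e^{i\alpha}/B_k$, where $\alpha\in[0,\pi/2]$ is the same for all lines. Lossless lines have $\alpha=\pi/2$.
The load at bus $b$ has a fixed ratio $\kappa_b$ of reactive to real power, with $|\kappa_b|\le\kappa$.
Generators can produce or absorb reactive power up to $\kappa'$ times their real capacity.
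With complex voltages $V_b$, line currents $I_k$, reactive generation $q_b$, and ${}^*$ for conjugation, the defender solves
\begin{equation}\label{eq:ac}
\begin{aligned}
\ell_\AC(A)=\min\quad & D-s(\cB)\\
\text{s.t.}\quad & V_b\Big(\sum_{k\in\cK^A:\,o(k)=b}I_k-\sum_{k\in\cK^A:\,d(k)=b}I_k\Big)^{*}=p_b+iq_b-s_b(1+i\kappa_b) && \forall b\in\cB\\
& I_k=B_ke^{-i\alpha}\nabla_kV,\quad |\arg(V_{o(k)}/V_{d(k)})|\le\eta && \forall k\in\cK^A\\
& |V_{o(k)}I_k^*|\le\overline F_k,\quad |V_{d(k)}I_k^*|\le\overline F_k && \forall k\in\cK^A\\
& 1-\eta\le|V_b|\le1+\eta,\quad |q_b|\le\kappa'P_b^A,\quad \text{(\ref{eq:box})} && \forall b\in\cB.
\end{aligned}
\end{equation}
We define $\Gamma$ and $U_0$ as before. Problem (\ref{eq:ac}) is nonconvex. Dualizing it, or replacing it by a convex relaxation, gives lower bounds on $z_\AC(U)$. For an upper bound, we must exhibit a feasible AC operating point after every attack.

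\begin{theorem}\label{thm:ac}
There is a constant $C$, depending only on $\eta$, $\kappa$, and $\kappa'$, with the following property. For every $\varepsilon\in(0,1]$ and every attack $A$, there is an attack $A'\supseteq A$ such that
\begin{equation}\label{eq:ac-exchange}
\ell_\IS(A')\ \ge\ \ell_\AC(A)-\varepsilon D+\frac{\varepsilon\,|A'\setminus A|^2}{C\,\Gamma}.
\end{equation}
Moreover, $\ell_\NF(A)\le\ell_\AC(A)$. Consequently,
\[
z_\NF(U)\ \le\ z_\AC(U)\ \le\ z_\NF\Big(U+\big\lfloor U_0\sqrt{2C/\varepsilon}\big\rfloor\Big)+\varepsilon D .
\]
\end{theorem}

\begin{corollary}\label{cor:ac}
Suppose that the network has bus relays and a drawing with $c$ crossings, and that $U\ge U_0$. Let $A$ be the attack returned by Algorithm~\ref{algo}. Then both $\ell_\AC(A)$ and $z_\NF(U)$ are at least
\[
z_\AC(U)-\frac{31\sqrt{n+c}+(1+C/4)\,U_0}{U}\,D .
\]
\end{corollary}

The proofs are in Appendix~\ref{sec:proof-ac}.
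When $U$ is large compared with $U_0+\sqrt{n+c}$, the islanding, network flow, DC, and AC attack problems thus have the same value up to $o(D)$, and one attack is optimal up to $o(D)$ for all four.

\section{Conclusion}\label{sec:conclusion}

We have shown that network flow interdiction bounds the worst-case relay attack from both sides on congested networks.
On nearly planar grids, the critical budget separates a regime in which network flow is asymptotically exact from one in which approximation is NP-hard.
This agrees qualitatively with the experiments of \citet{JD21}, where gaps appeared only at small budgets.

Our results are worst-case statements, and we have not evaluated them on test systems.
A single line with small $\overline F_k/B_k$ makes $U_0$ large, and the constant 31 is too large to be informative on small grids.
The proof of Theorem~\ref{thm:main} works for any $\Delta\le2\pi$ such that every post-attack dispatch with angles in a window of width $\Delta$ respects the thermal limits. Certifying a wider window for a given grid would therefore tighten the bound directly.
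Our AC analysis does not cover shunts, line charging, or mixed resistance-to-reactance ratios, and these remain open.

\appendix
\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:most}}\label{sec:proof-main}

Fix an attack $A$ and let $L$ be the Laplacian of the surviving network. That is, $(L\theta)_b$ is the sum of $B_k(\theta_b-\theta_{b'})$ over the lines $k\in\cK^A$ joining $b$ to another bus $b'$.
Constraints (\ref{eq:balance}) and (\ref{eq:ohm}) say that $L\theta=p-s$.
If $S=\{b:\theta_b<t\}$, then the terms for lines inside $S$ cancel in the sum $(L\theta)(S)$, so
\begin{equation}\label{eq:import}
-(L\theta)(S)=\sum_{k\in\cK^A(S)}B_k|\nabla_k\theta| .
\end{equation}

\begin{lemma}\label{lem:window}
There exist $\theta\in[0,\Delta]^\cB$ and $p,s$ satisfying (\ref{eq:box}) such that $L\theta=p-s$ and
\[
\theta_b>0\ \Rightarrow\ s_b=D_b^A,\qquad\qquad \theta_b<\Delta\ \Rightarrow\ p_b=P_b^A .
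\]
\end{lemma}
\begin{proof}
Let $\theta$ minimize $\frac12\theta^\top L\theta-(P^A-D^A)^\top\theta$ over $[0,\Delta]^\cB$, and let $r=L\theta-P^A+D^A$ be the gradient there. Set
\[
s_b=D_b^A-\max\{r_b,0\},\qquad p_b=P_b^A-\max\{-r_b,0\}.
\]
Then $p-s=L\theta$.
If $r_b>0$, optimality forces $\theta_b=0$. Then $(L\theta)_b\le0$, so $r_b\le D_b^A$ and $s_b\ge0$.
If $r_b<0$, optimality forces $\theta_b=\Delta$. Then $(L\theta)_b\ge0$, so $-r_b\le P_b^A$ and $p_b\ge0$.
This gives (\ref{eq:box}) and both implications.
\end{proof}

\begin{lemma}\label{lem:level}
For every $\delta>0$ and $\psi\in[0,\delta]^\cB$, there is a $t\in(0,\delta)$ such that $S=\{b:\psi_b<t\}$ satisfies
\[
\sum_{k\in\cK^A(S)}B_k|\nabla_k\psi|\ \ge\ \frac\delta X\,|\cK^A(S)|^2 .
\]
\end{lemma}
\begin{proof}
Let $K_t=\cK^A(\{b:\psi_b<t\})$. A surviving line $k$ belongs to $K_t$ for $t$ in an interval of length $|\nabla_k\psi|$, and for no $t$ if $\nabla_k\psi=0$. Therefore
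\[
\int_0^\delta\sum_{k\in K_t}\frac1{B_k|\nabla_k\psi|}\,dt\ \le\ \sum_{k\in\cK^A}\frac1{B_k}\ \le\ X .
\]
Choose $t\in(0,\delta)$ at which the integrand is at most $X/\delta$. By the Cauchy--Schwarz inequality,
\[
|K_t|^2\le\Big(\sum_{k\in K_t}\frac1{B_k|\nabla_k\psi|}\Big)\Big(\sum_{k\in K_t}B_k|\nabla_k\psi|\Big)\le\frac X\delta\sum_{k\in K_t}B_k|\nabla_k\psi| . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:island}
Let $S\subseteq\cB$, and let $s$ be a vector with $s_b=D_b^A$ for all $b\notin S$. There is an attack $A'\supseteq A$ with $|A'\setminus A|\le|\cK^A(S)|$ and
\[
\ell_\IS(A')\ \ge\ \big(D-s(\cB)\big)+\big(s(S)-P^A(S)\big).
\]
\end{lemma}
\begin{proof}
Add to $A$ one relay controlling each line of $\cK^A(S)$. No surviving line now leaves $S$. Whatever else these relays control, the load served is at most $P^A(S)$ inside $S$ and at most $D^A(\cB\setminus S)=s(\cB)-s(S)$ outside.
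\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta,p,s$ from Lemma~\ref{lem:window}. The flows $f_k=B_k\nabla_k\theta$ satisfy $|f_k|\le B_k\Delta\le\overline F_k$, and the shifted angles $\theta_b-\Delta/2$ satisfy (\ref{eq:angle}).
This is a feasible solution of (\ref{eq:dc}), so $\ell_\DC(A)\le D-s(\cB)$.

Apply Lemma~\ref{lem:level} with $\psi=\theta$ and $\delta=\Delta$. Since $0<t<\Delta$, we have $p_b=P_b^A$ on $S$ and $s_b=D_b^A$ outside $S$. By (\ref{eq:import}),
\[
s(S)-P^A(S)=-(L\theta)(S)\ge|\cK^A(S)|^2/\Gamma .
\]
Lemma~\ref{lem:island} now gives (\ref{eq:exchange}).

Since $\ell_\IS(A')\le D$ and $\ell_\DC(A)\ge0$, inequality (\ref{eq:exchange}) implies $|A'\setminus A|\le U_0$. Taking $A$ optimal for $z_\DC(U)$ and using $\ell_\IS\le\ell_\NF$ gives the second inequality of (\ref{eq:sandwich}). The first holds because $\ell_\NF\le\ell_\DC$, and the third because $z_\NF$ is nondecreasing.
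\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:most}]
The increments $z_\NF(j+1)-z_\NF(j)$ are nonnegative and sum to at most $D$. Each occurs in $z_\NF(U+\lfloor U_0\rfloor)-z_\NF(U)$ for at most $U_0$ values of $U$. By (\ref{eq:sandwich}), the nonnegative gaps $z_\DC(U)-z_\NF(U)$ therefore sum to at most $U_0D$ over all $U\ge0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}\label{sec:proof-tight}

Here and in Appendix~\ref{sec:proof-hard}, every line has susceptance $\beta=nD$. We use three elementary facts.
\begin{enumerate}
\item[(F1)] A dispatch that is balanced on each connected component determines unique flows satisfying (\ref{eq:balance}) and (\ref{eq:ohm}). Flow runs from higher to lower angles, so it is acyclic, and no line carries more than $D$. The angles in each component then fit in an interval of length 1. Thus (\ref{eq:angle}) and thermal limits of size $D$ are redundant.
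\item[(F2)] If power is transferred between two buses and there are no other injections, then all angles in their component lie between the angles at these two buses. This is the maximum principle.
\item[(F3)] Consider a surviving path from $a$ to $b$ whose interior buses have degree two, and an injection $\rho$ a fraction $\mu$ of the way along it. Replacing this injection by $(1-\mu)\rho$ at $a$ and $\mu\rho$ at $b$ changes no angle outside the interior of the path. Indeed, the difference of the two injection vectors is $L$ applied to a tent function supported on the interior.
\end{enumerate}

We use the familiar graph consisting of one line in parallel with many long paths \citep[see][]{CKMST11}.
Join two buses by a line with thermal limit $F\le M$ and by $M$ internally disjoint paths, each consisting of $h\ge4$ lines with thermal limit $M$.
On each path, put a generator of capacity 1 at the first interior bus and a load of 1 at the last. Then $D=M$ and $\Gamma=(Mh+1)/F$.

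Under network flow, every path with no attacked interior bus can serve its own load. Attacking loads is therefore optimal, and $z_\NF(j)=\min\{j,M\}$.
Now suppose that the intact network serves a total load $T$ under (\ref{eq:dc}). By (F3), the single line sees a transfer of $T(1-2/h)$ between its ends, and it carries the fraction $1/(1+M/h)$ of this transfer. Hence
\[
T\le F\,\frac{h+M}{h-2}.
\]

For (i), take $F=1$, $M=h^2$, and $h\ge2\lambda$. Then $2\lambda M\le\Gamma$, so $\min\{j,M\}-\lambda j^2/\Gamma$ is maximized over $j\ge0$ at $j=M$. The strengthened inequality at $U=0$ would give $z_\DC(0)\le M-\lambda M^2/\Gamma$, and so
\[
\lambda\le\frac{\Gamma}{M^2}\cdot\frac{h+M}{h-2}=\frac{(h^3+1)(h^2+h)}{h^4(h-2)} .
\]
The right-hand side tends to 1 as $h\to\infty$, which is a contradiction.

For (ii), take $F=h/8$. Then $T\le M/2$, so $z_\DC(0)\ge M/2$. Also $U_0^2=8M(Mh+1)/h\le9M^2$. If $j<U_0/6$, then $z_\NF(j)=j<M/2$. \qed

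\subsection{Proof of Theorem~\ref{thm:planar}}\label{sec:proof-planar}

For an induced subgraph $H$ of $G$, let $\nu(H)$ be the number of its buses plus the number of crossings between its lines. Let $\hat z_H(u)$ be the value of (\ref{eq:lp}) on $H$ with budget $u$.

\begin{lemma}\label{lem:sep}
One can find in polynomial time a set $Z$ of at most $2\sqrt{8\nu(H)}$ buses such that $H-Z$ is the disjoint union of two possibly empty induced subgraphs $H_1,H_2$, with no lines between them and $\nu(H_1),\nu(H_2)\le\frac23\nu(H)$.
\end{lemma}
\begin{proof}
Placing a vertex at each crossing of $H$ gives a planar graph with $\nu=\nu(H)$ vertices. By the separator theorem of \citet{LT79}, its vertices can be partitioned in polynomial time into $W_0,W_1,W_2$, with no edge between $W_1$ and $W_2$, such that $|W_0|\le\sqrt{8\nu}$ and $|W_1|,|W_2|\le2\nu/3$.
Let $Z$ consist of the buses in $W_0$ and, for each crossing in $W_0$, one end of each of its two lines.
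A line of $H-Z$ meets no vertex of $W_0$, so its ends and crossings all lie in $W_1$ or all lie in $W_2$. Let $H_j$ be induced by the buses in $W_j\setminus Z$.
\end{proof}

\begin{lemma}\label{lem:extreme}
Every extreme point of (\ref{eq:lp}) on a disjoint union of $H_1$ and $H_2$ is integral on $H_1$ or on $H_2$.
\end{lemma}
\begin{proof}
Without the budget constraint, the feasible region is a product $Q_1\times Q_2$. Each $Q_j$ is defined by integer bounds and difference constraints, so it is integral by total unimodularity.
If a feasible point is fractional on both parts, then for $j=1,2$ there is a nonzero direction $d_j$, supported on $H_j$, along which it can move both ways within $Q_j$.
Some nonzero linear combination of $d_1$ and $d_2$ leaves $\sum_b(y_b-x_b)$ unchanged, so the point is not extreme.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Clearly $0\le\hat z(u)\le D$ for all $u\ge0$. Scaling a feasible solution toward zero shows that
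\begin{equation}\label{eq:scale}
\hat z(u)\ge\frac u{u'}\,\hat z(u')\qquad\text{whenever }0\le u\le u'\text{ and }u'>0 .
\end{equation}

\emph{Upper bound.}
Given an attack $A$, let $S$ be the union of the components of $G-A$ whose demand exceeds their capacity. Let $x$ and $y$ be the indicator vectors of $S$ and $S\cup A$. They are feasible for (\ref{eq:lp}) with budget $|A|$ and have value $\ell_\IS(A)$. Together with (\ref{eq:scale}), this shows that for all integers $j\ge0$,
\begin{equation}\label{eq:slope}
z_\IS(U+j)\le\hat z(U+j)\le\Big(1+\frac jU\Big)\hat z(U).
\end{equation}
By (\ref{eq:exchange}),
\[
z_\DC(U)\le\hat z(U)+\max_{j\ge0}\Big\{\frac{j\,\hat z(U)}U-\frac{j^2}\Gamma\Big\}\le\hat z(U)+\frac{\Gamma\,\hat z(U)^2}{4U^2}.
\]
Since $\Gamma\hat z(U)\le U_0^2$, this proves (\ref{eq:lp-upper}).

\emph{Rounding.}
Let $u_1$ be the initial value of $u$. If $u_1<0$, then (\ref{eq:lp-lower}) is trivial, so assume $u_1\ge0$.
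Each iteration takes polynomial time, keeps $u$ a nonnegative integer, and multiplies $\nu(H)$ by at most $2/3$.
The sets $Y$ have total size at most $u_1$. The sets $Z$ have total size at most
\[
\frac{2\sqrt8}{1-\sqrt{2/3}}\,\sqrt{n+c}<31\sqrt{n+c}.
\]
Hence $|A|\le U$.

In each iteration, fix $(x_b,y_b)=(0,1)$ on $Z$, and fix the integral solution found on $H_1$.
Restricting a solution on $H$ to $H-Z$ shows that $\hat z_H(u)\le\sum_{b\in Z}D_b+\hat z_{H-Z}(u)$.
In turn, $\hat z_{H-Z}(u)$ is at most the objective value fixed on $H_1$ plus $\hat z_{H_2}(u-|Y|)$.
By induction, the final integral vector $(x,y)$ has objective value at least $\hat z(u_1)$.
It satisfies every line constraint of (\ref{eq:lp}), since each line lies inside some $H_1$ or has an end in some $Z$.

Now $A=\{b:y_b-x_b=1\}$, and every neighbor of $S=\{b:x_b=1\}$ lies in $S\cup A$. Therefore
\[
\ell_\IS(A)\ge\sum_{b\in A\cup S}D_b-P(S)\ge\hat z(u_1)\ge\frac{u_1}U\,\hat z(U),
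\]
which proves (\ref{eq:lp-lower}).
The last claim follows because $\ell_\DC(A)$ and $z_\NF(U)$ are at least $\ell_\IS(A)$, and $(1-a)/(1+a')\ge1-a-a'$ for $a,a'\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:proof-hard}

We encode vertex cover as the problem of separating three terminals, as is standard for node multiway cuts \citep[see][]{GVY04}. We then attach a network in which a short connection between any two terminals lets the defender avoid all congestion.

\paragraph{Construction.}
Deciding whether a graph $H_0$ has a vertex cover of size at most $k_0$ is NP-hard \citep{Karp72}. We may assume that $H_0$ has $m_0\ge1$ edges and no isolated vertices, and that $0\le k_0\le m_0$.
Subdivide each edge twice to obtain $H$. This increases the minimum size of a vertex cover by exactly $m_0$ \citep{Poljak74}. Set $U=k_0+m_0$.
Give the original vertices color 1 and the two new vertices on each edge colors 2 and 3. This is a proper coloring of $H$.

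Let $M=U/\varepsilon$ and $R=60/\varepsilon$. The network consists of the following parts, where all paths are internally disjoint.
\begin{itemize}
\item The \emph{core}: the graph $H$ and three \emph{hubs} $1,2,3$, with hub $j$ joined to every vertex of color $j$.
\item $M$ \emph{load paths} from hub 1 to hub 3, each with $MR$ lines. Each has a load of 1 at its midpoint and a generator of capacity 1 three quarters of the way to hub 3.
\item $M$ \emph{supply paths} from hub 1 to hub 2, each with $MR$ lines and a generator of capacity 1 at its midpoint.
\item A path of $R$ lines from hub 2 to hub 3.
\item The \emph{weak path}, of $R$ lines, from hub 1 to hub 2.
\end{itemize}
Thus $D=M$. One line of the weak path has thermal limit $F=\varepsilon D/20$, and all other lines have thermal limit $D$. All susceptances are $\beta=nD$. By (F1), a dispatch that satisfies (\ref{eq:box}) and is balanced on each component is feasible exactly when it respects the limit $F$.

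The core has at most $3m_0+4m_0\le7U$ lines. Place its buses on a circle, draw its lines as chords perturbed so that no three cross at a point, and draw all the paths outside the circle without crossings. Then $c\le25U^2\le M^2R\le n$.
The network is connected and contains a cycle, so $n\le m\le2M^2R+2R+7U\le3M^2R$. Since $U_0^2=mD/F=20m/\varepsilon$,
\[
n+c\ \le\ U_0^2\ \le\ \frac{60M^2R}\varepsilon=\Big(\frac{60\,U}{\varepsilon^2}\Big)^2 .
\]
This proves (i), (ii), and (iv).
Under network flow, each load path with no attacked interior bus can serve its own load, so $z_\NF(U)\le U=\varepsilon D$.

\medskip\noindent\textbf{Claim 1:} \emph{If $A\subseteq V(H)$ is a vertex cover of $H$, then $\ell_\DC(A)\ge(1-\varepsilon)D$.}

The surviving vertices of $H$ are leaves, so the core carries no flow.
Let $T_1$ and $T_2$ be the total generation on the load paths and on the supply paths. The load served is $T_1+T_2$.
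By (F3), we may replace all injections by the injections
\[
-\tfrac14T_1,\qquad \tfrac12T_2,\qquad \tfrac14T_1-\tfrac12T_2
\]
at hubs 1, 2, and 3. This is a transfer of $T_1/4$ from hub 3 to hub 1 plus a transfer of $T_2/2$ from hub 2 to hub 3.

The load paths in parallel, the supply paths in parallel, and each of the two single paths have reactance $R/\beta$.
Each of the two transfers thus has a direct route of reactance $R/\beta$ and a route of reactance $3R/(2\beta)$ through the remaining hub.
In both cases the second route carries $2/5$ of the transfer and passes from hub 2 to hub 1, where the weak path takes half of it.
The weak path therefore carries $T_1/20+T_2/10$. It follows that $T_1+T_2\le20F=\varepsilon D$.

\medskip\noindent\textbf{Claim 2:} \emph{If $|A|\le U$ and some edge of $H$ has neither end in $A$, then $\ell_\DC(A)\le|A|$.}

Select $M-|A|$ load paths and $M-|A|$ supply paths with no attacked interior bus. We serve the loads on the selected load paths in one of two ways. The \emph{local} dispatch runs the generators on those paths at capacity, and the \emph{remote} dispatch runs the generators on the selected supply paths at capacity.

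If $A$ contains a bus of the weak path, including hub 1 or hub 2, then what remains of that path carries no flow, and the local dispatch is feasible.
If $A$ contains hub 3, then under the local dispatch each selected load path is a balanced dead end. There is no flow elsewhere, so this dispatch is again feasible.

Otherwise the hubs and the weak path survive. The surviving edge of $H$ gives a path of three lines between two distinct hubs $j$ and $j'$. By (F1), either dispatch has $|\theta_j-\theta_{j'}|\le3D/\beta$.
\begin{itemize}
\item If $\{j,j'\}=\{1,2\}$, use the local dispatch.
\item If $\{j,j'\}=\{1,3\}$, use the local dispatch. By (F3) it acts as a transfer from hub 3 to hub 1, so by (F2), $\theta_2$ lies between $\theta_1$ and $\theta_3$.
\item If $\{j,j'\}=\{2,3\}$, use the remote dispatch. By (F3) it acts as a transfer from hub 2 to hub 3, so by (F2), $\theta_1$ lies between $\theta_2$ and $\theta_3$.
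\end{itemize}
In each case $|\theta_1-\theta_2|\le3D/\beta$, so the weak path carries at most $3D/R=F$. This proves Claim 2.

\medskip
Claim 2 with $A=\emptyset$ completes the proof of (iii).
If $H$ has a vertex cover of size at most $U$, then Claim 1 gives $z_\DC(U)\ge(1-\varepsilon)D$.
If not, then Claim 2 applies to every attack within the budget, and $z_\DC(U)\le U=\varepsilon D$. \qed

\subsection{Proof of Theorem~\ref{thm:ac} and Corollary~\ref{cor:ac}}\label{sec:proof-ac}

We write each load and generator current as a nonnegative combination of two fixed complex directions. Each direction has its own real potential, and we cut along a level set of the smaller of the two potentials.

Let $\tau=(\kappa+\kappa')/2$, $\omega_\pm=1\pm i\tau$, and $w=|\omega_\pm|\ge1$. Since $\kappa<\tau<\kappa'$, we can fix $\gamma_0>0$ such that
\[
\gamma_0\le\min\{1/3,\ \eta/2\},\qquad \kappa+\gamma_0\le\tau(1-\gamma_0),\qquad \tau+\gamma_0\le\kappa' .
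\]
Set
\[
C=\frac{8\pi w^2}{\gamma_0},\qquad \gamma=\frac{\varepsilon\gamma_0\Delta}{2\pi},\qquad \delta=\frac\gamma{4w^2}.
\]
Then $\gamma\le\min\{\gamma_0,\varepsilon/3,\Delta\}$ and $\delta/X=\varepsilon/(C\Gamma)$.

Fix an attack $A$. For $\phi^+,\phi^-\in[0,\delta]^\cB$, define
\[
V_b=1+e^{i\alpha}\big(\omega_+\phi_b^++\omega_-\phi_b^-\big),\qquad \psi_b=\min\{\phi_b^+,\phi_b^-\}.
\]
Both $|V_b-1|$ and $|\nabla_kV|$ are at most $2w\delta=\gamma/(2w)$.
Hence the voltage magnitude limits hold. The angle difference limits hold since $|\arg V_b|\le\gamma\le\eta/2$. The apparent power at either end of line $k$ is at most $2B_k|\nabla_kV|\le B_k\Delta\le\overline F_k$.
The net current leaving bus $b$ through the lines is
\begin{equation}\label{eq:current}
\omega_+(L\phi^+)_b+\omega_-(L\phi^-)_b .
\end{equation}

When fully served, the load at $b$ draws the current
\[
D_b^A(1-i\kappa_b)/V_b^*=D_b^A(1-i\kappa_b+\zeta_b),\qquad\text{where } |\zeta_b|\le w\,|V_b-1|/|V_b|\le\gamma .
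\]
Because $\kappa+\gamma\le\tau(1-\gamma)$, the imaginary part of this current is at most $\tau$ times its real part in absolute value. It therefore equals $\omega_+J_b^++\omega_-J_b^-$, where $J_b^\pm$ are nonnegative continuous functions of $(\phi^+,\phi^-)$ and
\begin{equation}\label{eq:J}
J_b^++J_b^-\le(1+\gamma)D_b^A .
\end{equation}
Let $\bar g_b=P_b^A/(1+\gamma)$.

\begin{lemma}\label{lem:fixed}
There exist $\phi^\pm\in[0,\delta]^\cB$, $\sigma\in[0,1]^\cB$, and $g^\pm\ge0$ with $g^++g^-\le\bar g$ such that, for every bus $b$ and each sign,
\begin{enumerate}
\item[(a)] $(L\phi^\pm)_b=g_b^\pm-\sigma_bJ_b^\pm$;
\item[(b)] $\sigma_b=1$ if $\psi_b>0$;
\item[(c)] $g_b^++g_b^-=\bar g_b$ if $\psi_b<\delta$;
\item[(d)] $g_b^\pm=0$ if $\phi_b^\pm>\psi_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a positive integer $N$, define
\[
\sigma_b=\min\{1,N\psi_b\},\qquad g_b^\pm=\max\{0,\ N(\delta-\phi_b^\pm)-\xi_b\},
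\]
where $\xi_b\ge0$ is the least value for which $g_b^++g_b^-\le\bar g_b$.
The pair $(g_b^+,g_b^-)$ is the Euclidean projection of $N(\delta-\phi_b^+,\delta-\phi_b^-)$ onto the set of nonnegative pairs with sum at most $\bar g_b$, so it is continuous in $(\phi^+,\phi^-)$.
Let $r_b^\pm=g_b^\pm-\sigma_bJ_b^\pm-(L\phi^\pm)_b$.

By Brouwer's theorem, the map that replaces each $\phi_b^\pm$ by the point of $[0,\delta]$ nearest to $\phi_b^\pm+r_b^\pm$ has a fixed point.
If $r_b^\pm<0$ at this point, then $\phi_b^\pm=0$. But then $\sigma_b=0$ and $(L\phi^\pm)_b\le0$, so $r_b^\pm\ge0$, a contradiction.
If $r_b^\pm>0$, then $\phi_b^\pm=\delta$. But then $g_b^\pm=0$ and $(L\phi^\pm)_b\ge0$, so $r_b^\pm\le0$, again a contradiction.
Thus (a) holds.

Take a limit of these solutions $(\phi^\pm,\sigma,g^\pm)$ along a subsequence as $N\to\infty$. Property (a) is preserved by continuity.
If $\psi_b>0$ in the limit, then $\sigma_b=1$ for all large $N$ in the subsequence, which gives (b).
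If $\psi_b<\delta$ in the limit, then eventually $N(\delta-\psi_b)>\bar g_b$, which gives (c).
If $\phi_b^+>\phi_b^-$ in the limit, then eventually $N(\phi_b^+-\phi_b^-)>\bar g_b$. In that case $g_b^+>0$ would imply $g_b^-=g_b^++N(\phi_b^+-\phi_b^-)>\bar g_b$, so $g_b^+=0$. The other sign is symmetric, which gives (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ac}]
\emph{A feasible operating point.}
Take the solution from Lemma~\ref{lem:fixed}. Write $g_b=g_b^++g_b^-$, and set
\[
s_b=\sigma_bD_b^A,\qquad p_b+iq_b=V_b\big(\omega_+g_b^++\omega_-g_b^-\big)^* .
\]
Power balance follows from (a) and (\ref{eq:current}).
The current $\omega_+g_b^++\omega_-g_b^-$ has real part $g_b$, imaginary part at most $\tau g_b$ in absolute value, and modulus at most $wg_b$.
Multiplying its conjugate by $V_b$ changes it by at most $\gamma g_b$. Therefore $0\le p_b\le(1+\gamma)g_b\le P_b^A$ and $|q_b|\le(\tau+\gamma)g_b\le\kappa'P_b^A$.
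The voltage and line constraints were checked above, so $\ell_\AC(A)\le D-s(\cB)$.

\emph{The cut.}
Apply Lemma~\ref{lem:level} to $\psi$ to obtain $t$ and $S$. Let $S^\pm=\{b:\phi_b^\pm<t\}$, so that $S=S^+\cup S^-$.
Consider a line $k\in\cK^A(S)$ with ends $b\in S$ and $b'\notin S$, and choose a sign with $\phi_b^\pm=\psi_b$.
Since $\phi_{b'}^\pm\ge\psi_{b'}\ge t$, we have $k\in\cK^A(S^\pm)$ and $|\nabla_k\phi^\pm|\ge|\nabla_k\psi|$. By (\ref{eq:import}) and (a),
\[
\frac\delta X|\cK^A(S)|^2\ \le\ \sum_\pm\ \sum_{k\in\cK^A(S^\pm)}B_k|\nabla_k\phi^\pm|\ =\ \sum_\pm\ \sum_{b\in S^\pm}\big(\sigma_bJ_b^\pm-g_b^\pm\big).
\]
By (d), $g^\pm$ vanishes on $S\setminus S^\pm$, so extending both inner sums on the right to $S$ cannot decrease them. By (\ref{eq:J}) and (c),
\[
\frac\delta X|\cK^A(S)|^2\ \le\ (1+\gamma)\,s(S)-\frac{P^A(S)}{1+\gamma}.
\]
The right-hand side is nonnegative, so we may multiply it by $1+\gamma$. Since $(1+\gamma)^2\le1+3\gamma\le1+\varepsilon$ and $s(S)\le D$,
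\[
s(S)-P^A(S)\ \ge\ \frac{\varepsilon\,|\cK^A(S)|^2}{C\,\Gamma}-\varepsilon D .
\]
By (b), $s_b=D_b^A$ outside $S$, and Lemma~\ref{lem:island} gives (\ref{eq:ac-exchange}).
That inequality implies $|A'\setminus A|^2\le(1+\varepsilon)C\Gamma D/\varepsilon\le2CU_0^2/\varepsilon$, which proves the upper bound on $z_\AC(U)$.

\emph{The lower bound.}
In any feasible solution of (\ref{eq:ac}), line $k$ consumes the real power $B_k|\nabla_kV|^2\cos\alpha\ge0$.
Summing real power balance over any $S\subseteq\cB$ therefore gives
\[
s(\cB)\le P^A(S)+\sum_{k\in\cK^A(S)}\overline F_k+D^A(\cB\setminus S).
\]
By the max-flow min-cut theorem, the minimum of the right-hand side over $S$ is $D-\ell_\NF(A)$. Hence $\ell_\NF(A)\le\ell_\AC(A)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ac}]
Apply (\ref{eq:ac-exchange}) with $\varepsilon=U_0/U$ to an optimal attack for $z_\AC(U)$. By (\ref{eq:slope}) and $\hat z(U)\le D$,
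\[
z_\AC(U)\le\hat z(U)+\varepsilon D+\max_{j\ge0}\Big\{\frac{jD}U-\frac{\varepsilon j^2}{C\Gamma}\Big\}\le\hat z(U)+\Big(1+\frac C4\Big)\frac{U_0}U\,D .
\]
By (\ref{eq:lp-lower}), the attack $A$ returned by Algorithm~\ref{algo} satisfies $\ell_\IS(A)\ge\hat z(U)-31\sqrt{n+c}\,D/U$. Both $\ell_\AC(A)$ and $z_\NF(U)$ are at least $\ell_\IS(A)$.
\end{proof}

\end{document}
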